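\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title[The empirical likelihood scale factor for S-Gini indices]{The exact range of the empirical likelihood scale factor for S-Gini indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The empirical likelihood (EL) ratio statistic for a relative S-Gini index is computed from estimated ranks. Its limit is therefore $k\chi^2(1)$, where $k$ depends on the population. The same $k$ is the ratio of the true asymptotic variance of the estimated index to the variance obtained by treating the ranks as fixed. For every order $\nu>1$ and every value $r$ of the index, we show that the possible values of $k$ form an interval $(0,K_\nu(r))$, and we determine $K_\nu(r)$. Ignoring $k$ is conservative for all populations if and only if $r\le 1-\{(2\nu-2)/(2\nu-1)\}^{\nu-1}$, which is $1/3$ for the Gini index. Above this threshold, $K_\nu(r)$ is obtained from a free boundary problem for a linear differential equation, and its supremum over $r$ is of order $\nu^2$. For the Gini index we solve this problem in elementary functions. The supremum of $k$ is then $3.227\ldots$, so the worst limiting coverage of an uncalibrated 95\% interval is 72.5\%.
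\end{abstract}
\maketitle

\section{Introduction}
The S-Gini indices of Donaldson and Weymark (1980) and Yitzhaki (1983) measure inequality by weighting each income according to its rank. A parameter $\nu>1$ expresses aversion to inequality, and $\nu=2$ gives the Gini index. In a sample the ranks have to be estimated, and this affects the variance of the estimated index to first order. See Hoeffding (1948), Zitikis and Gastwirth (2002) and Barrett and Donald (2009) for the asymptotic theory.

The estimation of ranks also affects empirical likelihood (EL). Qin et al. (2010) found that the EL ratio statistic for the Gini index converges to a multiple of a chi-square variable. Sreelakshmi et al. (2017) extended this to relative S-Gini indices and wrote the multiple as a ratio $k=\sigma_2^2/\sigma_1^2$ of two variances. Hjort et al. (2009) gave a general theory of such limits. In this literature $k$ is estimated, absorbed by the bootstrap, or removed by changing the statistic, as in Peng (2011) and in the jackknife method of Sreelakshmi et al. (2017). It does not seem to have been asked which values $k$ can take.

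The same ratio arises in variance estimation. Sandstr\"om et al. (1985, 1988) studied a variance estimator for the Gini index that treats the ranks as fixed, and found it much too large in their examples. Langel and Till\'e (2013) reviewed this error and its recurrences. The closest general bounds known to us concern another statistic, the slope of a rank-rank regression. Chetverikov and Wilhelm (2026) showed that the usual variance formulas for this slope can be too large by any factor, and that the homoskedastic formula can be too small by at most an unspecified constant.

In this work we find the exact range of $k$ for every $\nu>1$ and every value of the index, assuming only a continuous distribution with finite variance. Treating the ranks as fixed is always conservative up to an explicit level of inequality, and can be anti-conservative at every higher level. We describe the least favourable populations and obtain the smallest valid critical values that need no variance estimate.

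The article is arranged as follows. In Section 2 we write $k$ as a ratio of quadratic forms in the quantile function. In Section 3 we find the shape of its maximizers, and in Section 4 we deduce the range of $k$. Section 5 gives the explicit solution and numerical values for the Gini index. Section 6 concludes.

\section{Empirical likelihood ratio and its scale factor}
Let $X\ge0$ have a continuous distribution function $F$, mean $\mu$ and finite variance, and put $\bar F=1-F$. For real $\nu>1$, the relative S-Gini index is
\[
R_\nu=1-\frac1\mu\int_0^\infty \bar F^{\nu}(x)\,dx=1-\frac1\mu E\big[\nu\bar F^{\nu-1}(X)X\big].
\]
For $0<r<1$, let $\mathcal F_\nu(r)$ be the class of such $F$ with $R_\nu=r$, and write $\theta=1-r$. Let $X_1,\ldots,X_n$ be a random sample with empirical survival function $\bar F_n$, and put $\widehat g_i=\{\theta-\nu\bar F_n^{\nu-1}(X_i)\}X_i$. The statistic of Sreelakshmi et al. (2017) is
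\[
L(r)=-2\log\sup\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum_{i=1}^n p_i=1,\ \sum_{i=1}^n p_i\widehat g_i=0\Big\}.
\]
With $\psi(x)=\int_0^x\{\theta-\nu\bar F^{\nu-1}(y)\}\,dy$, define
\[
\sigma_1^2=E\big[\{\theta-\nu\bar F^{\nu-1}(X)\}^2X^2\big],\qquad
\sigma_2^2=Var\,\psi(X),\qquad k(F)=\frac{\sigma_2^2}{\sigma_1^2}.
\]
The following result is their Theorem 1. We include a proof because the expression printed there for $\sigma_2^2$ needs a correction. In their notation it should read $Var[(1-R_\nu)X-\nu h_1(X)]$.

\begin{theorem}\label{limit}
If $F\in\mathcal F_\nu(r)$, then $L(r)\xrightarrow{d}k(F)\chi^2(1)$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Comparing a Riemann sum of the monotone function $\nu u^{\nu-1}$ with its integral gives
\[
\frac1n\sum_{i=1}^n\widehat g_i=\int_0^\infty(\theta\bar F_n-\bar F_n^\nu)\,dx+O\big(n^{-1}\max_iX_i\big),
\]
and $\max_i X_i=o_p(\sqrt n)$. For $0<p\le1$ and $0\le y\le1$,
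\[
0\le y^\nu-p^\nu-\nu p^{\nu-1}(y-p)\le\nu(y-p)(y^{\nu-1}-p^{\nu-1})\le\nu^2(y-p)^2/p.
\]
Also $E\bar F_n^\nu\le\bar F$. Hence the error in linearizing $\int\bar F_n^\nu$ at $\bar F$ is non-negative, with expectation at most $\int\min(\nu^2/n,\bar F)\,dx$. This is $o(n^{-1/2})$ because $x^2\bar F(x)\to0$. Therefore
\[
n^{-1/2}\sum_i\widehat g_i=n^{-1/2}\sum_i\{\psi(X_i)-E\psi(X)\}+o_p(1)\xrightarrow{d}N(0,\sigma_2^2).
\]
By the Glivenko--Cantelli theorem and the law of large numbers, $n^{-1}\sum\widehat g_i^2\to\sigma_1^2>0$. Moreover $\max|\widehat g_i|=o_p(\sqrt n)$, and for large $n$ the smallest and largest observations give $\widehat g_i$ of opposite signs. These are the conditions for the expansion $L(r)=(\sum\widehat g_i)^2/\sum\widehat g_i^2+o_p(1)$ (Owen, 1990; Hjort et al., 2009, Theorem 2.1), and the result follows.
\end{proof}

The proof shows that the estimator solving $\sum\widehat g_i=0$ has asymptotic variance $\sigma_2^2/\mu^2$. The usual formula for a ratio of means, with the ranks treated as fixed, gives $\sigma_1^2/\mu^2$. Our results on $k$ thus apply to that formula as well.

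Next we change variables so that $r$ enters only through the length of an interval. Put
\[
T=\theta^{-1/(\nu-1)}>1,\qquad z(s)=\nu s^{\nu-1},\qquad w=z-1,\qquad \gamma=\frac{2\nu-2}{2\nu-1},
\]
\[
W(s)=\int_0^sw=s^\nu-s,\qquad H(s)=\int_0^sw^2=s\Big(1-\frac{2z}{\nu}+\frac{z^2}{2\nu-1}\Big).
\]
The function $w$ changes sign at $s_0=\nu^{-1/(\nu-1)}<1$, and $W$ changes sign at $1$. We shall use
\begin{equation}\label{ident}
H+\gamma W=\frac{sw^2}{2\nu-1},\qquad \frac{w'}{w}=\frac{(\nu-1)z}{s(z-1)}.
\end{equation}
In particular $w'/w$ is positive and decreasing on $(s_0,\infty)$.

Let $\mathcal Q_T$ be the set of non-zero, non-negative, non-increasing $q\in L^2(0,T)$ with $\int_0^Twq=0$. Write $q(s)=m((s,T])$, where $m$ is a measure on $(0,T]$. The constraint becomes $\int W\,dm=0$. Since $sw=\nu W+(\nu-1)s$, it implies
\begin{equation}\label{A}
A:=\int sw\,dm=(\nu-1)\int s\,dm=(\nu-1)\int_0^Tq>0 .
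\end{equation}
Define
\begin{align*}
D(q)&=\int_0^Tw^2q^2=\iint H(s\wedge t)\,dm(s)\,dm(t),\\
N(q)&=\iint\Big(s\wedge t-\frac{st}{T}\Big)w(s)w(t)\,dm(s)\,dm(t).
\end{align*}
The integrals converge absolutely because $\iint (s\wedge t)\,dm\,dm=\int q^2$.

The formula $q(s)=F^{-1}(1-s/T)$ identifies $\mathcal F_\nu(r)$ with the strictly decreasing members of $\mathcal Q_T$. Here $m$ is the image of Lebesgue measure under $y\mapsto T\bar F(y)$, restricted to $(0,T]$. Hence $\sigma_1^2=\theta^2D/T$. Computing $Var\,\psi(X)$ from the covariances of the indicators $I(X>y)$ gives $\sigma_2^2=\theta^2N/T$. Thus $k=N/D$, and we put
\[
K_\nu(r)=\sup_{q\in\mathcal Q_T}\frac{N(q)}{D(q)},\qquad
\ell_\nu(r)=(2\nu-1)\Big(1-\frac1T\Big).
\]

\begin{lemma}\label{exist}
We have $\max\{1,\ell_\nu(r)\}\le K_\nu(r)<\infty$. The values of $k$ on $\mathcal F_\nu(r)$ are positive and form an interval with end points $0$ and $K_\nu(r)$. If $K_\nu(r)>1$, the supremum is attained in $\mathcal Q_T$.
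\end{lemma}
\begin{proof}
The point mass $m=\delta_1$ gives $N/D=\ell_\nu(r)$. Next take $m=\delta_s+c\,\delta_T$ with $s<1$ and $c=|W(s)|/W(T)$. Then $N/D=0$ for $s=s_0$, and $N/D\to1$ as $s\to0$.

Put $f=sw$ and $g=(1-s/T)w$. Since $f'g-fg'=w^2$,
\[
N(q)-D(q)=\iint f'(s\wedge t)\,g'(s\vee t)\,q(s)q(t)\,ds\,dt .
\]
Indeed, the bilinear version holds for indicators of intervals $(0,s)$ and $(0,t)$, and Fubini's theorem extends it. The kernel is bounded by a multiple of $1+(s\vee t)^{\nu-2}$, so it is square integrable. Hence $N-D$ is continuous along weakly convergent sequences in $L^2$. By monotonicity, $\int_0^Tq^2\le(2T/s_0)\int_0^{s_0/2}q^2$, which is at most a constant times $D(q)$. So $N/D$ is bounded and $L^2$-continuous on $\mathcal Q_T$.

For some $p>0$ the function $(T-s)^p$ lies in $\mathcal Q_T$, since its integral against $w$ is positive for small $p$ and negative for large $p$. Adding small multiples of it shows that the convex set of strictly decreasing members is dense in $\mathcal Q_T$. This gives the stated interval. We have $k>0$ because $F$ is continuous and $\psi$ is strictly increasing where $\nu\bar F^{\nu-1}<\theta$.

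Finally, take a maximizing sequence with $D=1$. By Helly's theorem, a subsequence converges almost everywhere and weakly to some $q$. Then $\int wq=0$, $D(q)\le1$ and $N(q)-D(q)=K_\nu(r)-1$. If this number is positive, then $q\neq0$ and $q$ is a maximizer.
\end{proof}

\section{Least favourable distributions}
In this section $q\in\mathcal Q_T$ maximizes $N/D$, $C=K_\nu(r)$, and $\Sigma$ is the support of $m$ in $(0,T]$. Put
\[
Z(s)=\int\Big(s\wedge u-\frac{su}{T}\Big)w(u)\,dm(u).
\]
Then $Z(0)=Z(T)=0$ and $dZ'=-w\,dm$ on $(0,T)$. For real $\lambda$, put
\[
U(s)=C\int_0^sw^2q-w(s)Z(s)+\lambda W(s),
\]
and note that $\int_0^sw^2q=\int H(s\wedge u)\,dm(u)$. The one-sided derivatives of $U$ are
\begin{equation}\label{Uprime}
U'=Cw^2q-w'Z-wZ'+\lambda w .
\end{equation}
We begin with the first order conditions, which have the form familiar from equilibrium problems for measures (Saff and Totik, 1997).

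\begin{lemma}\label{kkt}
For some $\lambda$, we have $U\ge0$ on $(0,T]$ and $U=0$ on $\Sigma$. If $C>1$, then $m$ has no atom in $(0,T)\setminus\{s_0\}$, the function $U$ is continuously differentiable on $(0,T)$, and $U'=0$ on $\Sigma\cap(0,T)$.
\end{lemma}
\begin{proof}
Let $U_0$ denote $U$ with $\lambda=0$. The form $CD-N$ is non-negative on $\mathcal Q_T$ and vanishes at $q$. For $s<1<t\le T$, adding a positive multiple of $\delta_s/|W(s)|+\delta_t/W(t)$ to $m$ preserves the constraint. Hence $-U_0(t)/W(t)\le U_0(s)/|W(s)|$. Choose $\lambda$ between the supremum of the left side and the infimum of the right side. Then $U\ge0$. Since $\int U\,dm=CD-N=0$ and $U$ is continuous, $U=0$ on $\Sigma$.

By \eqref{Uprime}, the jump of $U'$ at $s$ is $-(C-1)w^2(s)m(\{s\})$. An atom is a minimum point of $U$, where this jump cannot be negative. The remaining assertions follow.
\end{proof}

From now on $\lambda$ is as in Lemma \ref{kkt}. The main step is to show that the highest incomes in a least favourable population are all equal.

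\begin{lemma}\label{flat}
If $C>1$, then $m((0,s_0))=0$.
\end{lemma}
\begin{proof}
Suppose not. Put $t=\sup(\Sigma\cap(0,s_0))$ and $s_2=\max\Sigma$. Then $t\in\Sigma$, and the constraint forces $s_2>1$. Define the positive numbers
\[
a=\int_{(0,s_0)}u|w(u)|\,dm(u),\qquad b=\frac aT+\int_{[s_0,T]}\Big(1-\frac uT\Big)w(u)\,dm(u),
\]
\[
c=\int_{(0,s_0)}H\,dm,\qquad q_0=m([s_0,T]),
\]
and the function
\[
P(s)=Cc+Cq_0H(s)-w(s)(bs-a)+\lambda W(s).
\]
Let $I_s=(s,s_0)$ for $s<s_0$, and $I_s=[s_0,s)$ for $s\ge s_0$. From the definitions,
\begin{align}
Z(s)&=bs-a-\int_{I_s}|s-u|\,w(u)\,dm(u),\label{Zlin}\\
U(s)&=P(s)-\int_{I_s}\big\{C|H(s)-H(u)|-|s-u|\,w(s)w(u)\big\}\,dm(u).\label{UP}
\end{align}
As $m(I_t)=0$, the equation $U(t)=0$ reads
\begin{equation}\label{att}
\lambda|W(t)|=Cc+Cq_0H(t)-|w(t)|(a-bt).
\end{equation}
For $u\le t$ we have $H(u)\ge uw^2(u)\ge u|w(u)||w(t)|$. So $c\ge|w(t)|a$, and \eqref{att} gives $\lambda>0$. Consequently $U(T)=C\int w^2q+\lambda W(T)>0$, and $s_2<T$.

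\smallskip
\emph{The case $1<\nu<2$.} The function $P$ is a linear combination of $1$, $s^{\nu-1}$, $s$, $s^\nu$ and $s^{2\nu-1}$, listed by increasing exponent. The second and fifth coefficients are positive, so there are at most three changes of sign. By Descartes' rule for real exponents (Jameson, 2006), $P$ has at most three positive zeros, counted with multiplicity.

If $t<s_0$, let $t'$ be the next point of $\Sigma$. Then $U=P$ on $[t,t']$, so $t$ and $t'$ are both double zeros of $P$. If $t=s_0$, then \eqref{UP} gives $P(s)=o(|s-s_0|^3)$ as $s\uparrow s_0$ within $\Sigma$. Hence $s_0$ is a zero of order at least four. Either way we have a contradiction.

\smallskip
\emph{The case $\nu\ge2$.} We obtain inequalities at $t$, at $s_2$ and at the point where $w=1$, and show that they are incompatible.

First we show that $Z(t)=bt-a\le0$. If $t=s_0$, this follows from $0=U'(s_0)=-w'(s_0)Z(s_0)$. Let $t<s_0$. On $(0,s_0]$,
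\[
\frac{U}{|W|}=Ch+\frac{|w|Z}{|W|}-\lambda,\qquad h(s)=\frac{\int_0^sw^2q}{\int_0^s|w|}.
\]
The function $h$ is non-increasing, being a running weighted mean of the non-increasing function $|w|q$. So $U(t)=0\le U(s_0)$ implies $Z(t)\le0$.

Since $\nu\ge2$, we have $H(u)\ge u|w(u)|$ on $(0,s_0)$. Thus $d:=Cc-a\ge(C-1)a>0$. Put $W_0=|W(s_0)|=(\nu-1)s_0/\nu$. Then $|W(t)|\le\min(t,W_0)$ and $|w(t)|\le1$, while $H(t)\ge\gamma|W(t)|$ by \eqref{ident}. Hence \eqref{att} gives
\begin{equation}\label{first}
\lambda\ge b+\frac d{W_0}+C\gamma q_0 .
\end{equation}

On $[s_2,T]$ we have $q=0$ and $Z(s)=A(1-s/T)$. By \eqref{ident}, $w/w'\ge s/\nu$ for $s\ge1$. So $U'(s_2)=0$ yields
\[
Z(s_2)=\frac{w(s_2)}{w'(s_2)}\Big(\lambda+\frac AT\Big)\ge\frac{s_2}{\nu}\Big(\lambda+\frac AT\Big).
\]
Inserting $Z(s_2)=A(1-s_2/T)$ and using $\lambda>0$, we get $\nu/s_2\ge(\nu+1)/T$. Inserting instead $Z(s_2)\le bs_2-a$ from \eqref{Zlin}, we get $\nu b\ge\lambda+A/T+\nu a/s_2$. Also $A\ge(\nu-1)a$ by \eqref{A}. Together with \eqref{first}, these give
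\begin{equation}\label{second}
(\nu-1)b\ge\frac d{W_0}+C\gamma q_0+\frac{2\nu a}{T}.
\end{equation}

Since $w$ is log-concave on $(s_0,\infty)$, Jensen's inequality gives $\int_u^sw^2\ge(s-u)w(u)w(s)$ for $s_0\le u<s$. So $P\ge U\ge0$ on $[s_0,T]$ by \eqref{UP}. Let $\rho=(2/\nu)^{1/(\nu-1)}\in(s_0,1]$, so that $w(\rho)=1$ and $W(\rho)=-\rho(1-2/\nu)$. Applying \eqref{first} and then \eqref{second},
\begin{align*}
0\le P(\rho)&=d+2a+Cq_0H(\rho)-b\rho-\lambda\rho\Big(1-\frac2\nu\Big)\\
&\le 2a-d\Big(\frac{\rho}{W_0}-1\Big)-\frac{4\rho a}{T}+Cq_0\{H(\rho)-\gamma\rho\}.
\end{align*}
Here $H(\rho)-\gamma\rho=\rho(4-3\nu)/\{\nu(2\nu-1)\}<0$ and $\rho/W_0-1>1/(\nu-1)$. It follows that
\[
\frac{C-1}{\nu-1}+\frac{4\rho}{T}<2 .
\]
The bound $C\ge\ell_\nu(r)$ says that $(C-1)/(\nu-1)\ge2-2/(\gamma T)$. Therefore $2\rho\gamma<1$. But $\gamma\ge2/3$, and $\rho>3/4$ because $(4/3)^\nu\ge e\nu\log(4/3)>2\nu/3$. This is a contradiction.
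\end{proof}

To find the rest of the support, put $Y=U'/w^2$ on $(s_0,T)$. From \eqref{Uprime},
\begin{equation}\label{dY}
dY=\varphi\,ds-(C-1)\,dm,\qquad \varphi=(1/w)''Z+\lambda(1/w)'.
\end{equation}
Carrying out the differentiation gives
\begin{equation}\label{phi}
\varphi=\frac{(\nu-1)z(\nu z+\nu-2)}{sw^3}\left[\frac Zs-\lambda\,\frac{z-1}{\nu z+\nu-2}\right].
\end{equation}
For $s>s_0$ the factor before the bracket is positive, and the fraction multiplying $\lambda$ is positive and strictly increasing.

\begin{lemma}\label{shape}
If $C>1$, then $\Sigma=[s_1,s_2]$ with $s_0<s_1<1<s_2<T$, and $(C-1)\,dm=\varphi\,ds$ on $\Sigma$.
\end{lemma}
\begin{proof}
By Lemma \ref{flat}, $Z$ is concave. It is not identically zero, since $\int wZ\,dm=N>0$. Hence $Z>0$ on $(0,T)$ and $Z(s)/s$ is non-increasing. As $U'(s_0)=-w'(s_0)Z(s_0)\ne0$, we have $s_1:=\min\Sigma>s_0$.

Suppose that $u<v$ lie in $\Sigma$ and $m((u,v))=0$. Then $Y(u)=0$ and $Y'=\varphi$ on $(u,v)$. If $\lambda\le0$, then $\varphi>0$, so $Y>0$ on $(u,v)$. If $\lambda>0$, then $U(T)>0$, so $v<T$ and $Y(v)=0$. The bracket in \eqref{phi} is now strictly decreasing. Thus $Y$ first increases and then decreases, and again $Y>0$ on $(u,v)$. Both cases contradict $U(u)=U(v)=0$.

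So $\Sigma=[s_1,s_2]$. There is no atom at $1$, so the constraint gives $s_1<1<s_2$. On $(s_1,s_2)$ we have $Y=0$, and \eqref{dY} gives the density of $m$. It remains to exclude $s_2=T$.

Suppose $s_2=T$. Put $j=w(T)q(T-)\ge0$ and $p=-Z'(T-)>0$. Then $U'(T-)=0$ gives $\lambda=-Cj-p$. The functions $q$ and $Z'$ are Lipschitz on $(0,T)$. Use $sw'=(\nu-1)(w+1)$ and $N=\int wZ\,dm=\int Z'^2$. With all integrals taken over $(0,T)$, integration by parts gives
\begin{gather*}
\int sw^2q\,dm=\frac{2\nu-1}{2}D+(\nu-1)\int wq^2-\frac{Tj^2}2,\qquad \int sw\,dm=Tp,\\
\int sw'Z\,dm=(\nu-1)\Big(N+\int Z\,dm\Big),\qquad \int swZ'\,dm=\frac{N-Tp^2}{2}.
\end{gather*}
Since $CD=N$, it follows from \eqref{Uprime} that
\[
0=\int sU'\,dm=(\nu-1)\Big(C\int wq^2-\int Z\,dm\Big)-\frac T2\big(Cj^2+2Cjp+p^2\big).
\]
But $\int wq^2=\int wq\{q-q(s_0)\}\le0$, so the right side is negative. Hence $s_2<T$.
\end{proof}

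In a least favourable population, therefore, a fraction $1-s_2/T$ has no income and a fraction $s_1/T$ has a common highest income. The others are spread between these two levels. Continuous distributions approach this population but do not reach it.

\section{Range of the scale factor}
First we determine when the scale factor can be ignored without loss of coverage. Put
\[
r_\nu=1-\Big(\frac{2\nu-2}{2\nu-1}\Big)^{\nu-1}.
\]
Thus $r_2=1/3$, $r_3=9/25$, and $r_\nu\to1-e^{-1/2}\approx0.393$ as $\nu\to\infty$.

\begin{theorem}\label{threshold}
For all $\nu>1$ and $0<r<1$,
\[
\{k(F):F\in\mathcal F_\nu(r)\}=(0,K_\nu(r)).
\]
Moreover $K_\nu(r)=1$ if $r\le r_\nu$, and $K_\nu(r)>1$ if $r>r_\nu$.
\end{theorem}
\begin{proof}
The inequality $r>r_\nu$ is equivalent to $T>1/\gamma$, and to $\ell_\nu(r)>1$. In that case $K_\nu(r)>1$. By Lemma \ref{flat} no maximizer is strictly decreasing, and Lemma \ref{exist} gives the result.

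Now let $T\le1/\gamma$. If the assertion fails, then either $K_\nu(r)>1$, or $K_\nu(r)=1$ is attained by a strictly decreasing $q$. In both cases there is a maximizer whose support contains a neighbourhood of $1$; in the first case this follows from Lemmas \ref{exist} and \ref{shape}. So $U(1)=0$. Define
\[
V(s)=H(s\wedge1)-(\nu-1)(s\wedge1-\gamma s)w(s)+\frac{(\nu-1)(2-\nu)}{2\nu-1}W(s).
\]
By \eqref{A} and the constraint,
\[
U(1)=\int V\,dm+(C-1)\int H(s\wedge1)\,dm+(\nu-1)\Big(\frac1T-\gamma\Big)A\ \ge\int V\,dm .
\]
For $s\le1$, expansion gives $V=s(z-\nu)^2/(2\nu-1)$. For $1\le s\le1/\gamma$,
\[
\frac{V'}{w}=(\nu-1)\Big\{\frac{\nu}{2\nu-1}-(1-\gamma s)\frac{w'}{w}\Big\}.
\]
The right side vanishes at $1$ and is strictly increasing. Hence $V>0$ on $(0,T]\setminus\{1\}$, and $U(1)>0$. This is a contradiction.
\end{proof}

Next we evaluate $K_\nu(r)$ above the threshold. Given $C>1$ and $s_1\in(s_0,1)$, put $\zeta=z(s_1)$ and
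\begin{equation}\label{blambda}
b=C\,\frac{(\zeta-1)(2\nu-1-\zeta)}{(\nu-1)(2\nu-1)},\qquad
\lambda=C\,\frac{2(\nu-1)^2-\nu(\zeta-1)^2}{(\nu-1)(2\nu-1)}.
\end{equation}
For $s\ge s_1$, consider the linear initial value problem
\begin{equation}\label{ode}
\begin{gathered}
(C-1)q'=-(1/w)''Z-\lambda(1/w)',\qquad Z''=wq',\\
q(s_1)=1,\qquad Z(s_1)=bs_1,\qquad Z'(s_1)=b .
\end{gathered}
\end{equation}

\begin{definition}
A triple $(C,s_1,s_2)$ with $C>1$ and $s_0<s_1<1<s_2<T$ is \emph{admissible} if the solution of \eqref{ode} has $q'\le0$ on $[s_1,s_2]$ and satisfies
\begin{equation}\label{term}
q(s_2)=0,\qquad W(s_1)+\int_{s_1}^{s_2}wq=0,\qquad Z(s_2)+(T-s_2)Z'(s_2)=0 .
\end{equation}
\end{definition}

The next theorem reduces the maximization over all distributions to these three equations in three unknowns.

\begin{theorem}\label{value}
If $r>r_\nu$, then admissible triples exist, and $K_\nu(r)$ is the largest $C$ that occurs in one.
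\end{theorem}
\begin{proof}
Suppose that $q=1$ and $Z(s)=bs$ on $(0,s_1]$, with $b$ and $\lambda$ arbitrary for the moment. On this interval,
\[
\frac{U(s)}{s}=C\Big(1-\frac{2z}{\nu}+\frac{z^2}{2\nu-1}\Big)-b(z-1)+\lambda\Big(\frac z\nu-1\Big).
\]
So $U(s_1)=U'(s_1)=0$ if and only if this quadratic equals $C(z-\zeta)^2/(2\nu-1)$. Comparing the values at $z=\nu$ and $z=1$ shows that this is equivalent to \eqref{blambda}.

Take a maximizer, scaled so that $q(s_1)=1$. By Lemmas \ref{kkt} and \ref{shape}, it satisfies \eqref{blambda} and \eqref{ode} with $C=K_\nu(r)$. It satisfies \eqref{term} because $\int wq=0$, while on $[s_2,T]$ we have $q=0$ and $Z$ is linear with $Z(T)=0$.

Conversely, take an admissible triple. Extend $q$ by $1$ on the left and $0$ on the right, and extend $Z$ by its tangent lines. Then $q\in\mathcal Q_T$, $Z(0)=Z(T)=0$ and $dZ'=-w\,dm$. So $Z$ is the function associated with $q$ in Section 3. We have $U(s_1)=U'(s_1)=0$, and the identity \eqref{dY}, which does not use maximality, gives $U=0$ on $[s_1,s_2]$. Hence $CD-N=\int U\,dm=0$, and $C\le K_\nu(r)$.
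\end{proof}

We now describe how $K_\nu(r)$ depends on $r$ and $\nu$. Write $K_\nu^*=\sup_rK_\nu(r)$.

\begin{theorem}\label{bounds}
The function $K_\nu$ is continuous on $(0,1)$ and strictly increasing on $[r_\nu,1)$. For $r>r_\nu$,
\begin{equation}\label{twosided}
\ell_\nu(r)<K_\nu(r)<\tfrac12\,\nu^{\nu/(\nu-1)}\,\ell_\nu(r).
\end{equation}
In particular $K^*_\nu$ is finite, and
\[
1-\log2\le\liminf_{\nu\to\infty}\frac{K^*_\nu}{\nu^2}\le\limsup_{\nu\to\infty}\frac{K^*_\nu}{\nu^2}\le1 .
\]
\end{theorem}
\begin{proof}
Extending $q\in\mathcal Q_T$ by zero to $(0,T')$ leaves $D$ unchanged and increases $N$ by $A^2(1/T-1/T')$. This proves the monotonicity. It also proves left continuity for $r>r_\nu$, since a maximizer vanishes near $T$.

For right continuity, let $T_j\downarrow T$, and suppose the corresponding suprema tend to $K'>1$. Regard their maximizers, scaled to $D=1$, as members of $\mathcal Q_{T_1}$. As in Lemma \ref{exist}, a subsequence has a limit $q$. It vanishes beyond $T$, and as a member of $\mathcal Q_T$ it satisfies $D\le1$ and $N-D=K'-1$. Hence $K_\nu(r)\ge K'$, as required.

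The lower bound in \eqref{twosided} is strict because $\delta_1$ is not a maximizer. For the upper bound, take a maximizer whose $m$ has total mass one. Then $(\int s\,dm)^\nu\le\int s^\nu dm=\int s\,dm$, so $A\le\nu-1$. Since $w>0$ on $\Sigma$, we have $Z(1)\le A(1-1/T)$. Now $U(1)=0$ gives
\[
CH(s_0)<C\int_0^1w^2q=(\nu-1)Z(1)\le(\nu-1)^2\Big(1-\frac1T\Big).
\]
As $H(s_0)=2(\nu-1)^2s_0/\{\nu(2\nu-1)\}$, we obtain \eqref{twosided} and the bound on the upper limit.

Finally, take $q=\min(1,1/z)$ on $(0,\beta)$ and $q=0$ beyond $\beta$, with $\beta$ chosen so that $\int wq=0$. Here $wq=z-1$ on $(0,s_0)$ and $wq=1-1/z$ on $(s_0,\beta)$. By bounded convergence, $\beta\to2$ and $D\to2$ as $\nu\to\infty$. The measure $w\,dm$ is non-negative and equals $(\nu-1)(1-1/z)\,ds/s$ on $(s_0,\beta)$. Letting $T\to\infty$ and then $\nu\to\infty$, Fatou's lemma gives
\[
\liminf_{\nu\to\infty}\frac{K_\nu^*}{\nu^2}\ge\frac12\int_1^2\!\!\int_1^2\frac{s\wedge t}{st}\,ds\,dt=1-\log2 .\qedhere
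\]
\end{proof}

Let $\chi^2_{1-\alpha}(1)$ denote the $(1-\alpha)$ quantile of $\chi^2(1)$. Theorems \ref{limit} and \ref{threshold} give the following.

\begin{corollary}\label{cover}
Let $c(r)>0$ be a non-random critical value. The confidence set $\{r:L(r)\le c(r)\}$ has limiting coverage at least $1-\alpha$ for every continuous $F$ on $[0,\infty)$ with finite variance if and only if
\[
c(r)\ge K_\nu(r)\,\chi^2_{1-\alpha}(1)\quad\text{for all }r\in(0,1).
\]
For the uncalibrated choice $c(r)=\chi^2_{1-\alpha}(1)$, the limiting coverages over $\mathcal F_\nu(r)$ fill the open interval from $P\{K_\nu(r)\chi^2(1)\le\chi^2_{1-\alpha}(1)\}$ to $1$.
\end{corollary}

\section{Application to the Gini index}
In this section $\nu=2$, and we write $G$ for $r$. For $C>1$ and $0<\xi<1$, put
\[
M=\frac3C+\xi(2-\xi),\qquad \Delta=2(1+\xi)^2-9\xi\Big(1-\frac1C\Big),
\]
\[
Q(p)=p^2-p+\frac2{C-1},\qquad p_0=\frac{2\xi-1}{1+\xi}\in\Big(-1,\frac12\Big).
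\]
Then $Q(p_0)=C\Delta/\{(C-1)(1+\xi)^2\}$. When $\Delta>0$, the function $Q$ is therefore positive on $[-1,p_0]$, and we define the elementary function
\[
\Psi(\xi,C)=\int_{-1}^{p_0}\frac{dp}{Q(p)}-\log\frac{M^2}{2\xi^2\Delta}.
\]

\begin{theorem}\label{gini}
For each $C\in(1,K_2^*)$ there is exactly one $\xi\in(0,1)$ with $\Delta>0$ and $\Psi(\xi,C)=0$. With this $\xi$, we have $K_2(G)=C$ if and only if
\begin{equation}\label{G}
\frac{1-G}{1+G}=\frac{3(4\xi^2-1)/C-\xi^2(2-\xi)^2}{M^2}.
\end{equation}
Further, let $\kappa(\xi)=3(4\xi^2-1)/\{\xi^2(2-\xi)^2\}$. The equation $\Psi(\xi,\kappa(\xi))=0$ has exactly one root $\xi^*\in(1/2,1)$ with $3\le\kappa(\xi^*)\le6$, and $K_2^*=\kappa(\xi^*)$.
\end{theorem}
\begin{proof}
By Theorem \ref{bounds}, exactly one $G$ has $K_2(G)=C$. Take the admissible triple given by Theorem \ref{value}. Use the variable $x=w=2s-1$, and put $\xi=2s_1-1$ and $\eta=2s_2-1$. Write $Z=\frac C6\{(1-\xi^2)x+y(x)\}$. Then \eqref{blambda}, \eqref{ode} and $U'=0$ give, on $[\xi,\eta]$,
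\[
(C-1)x^2y''+2y=0,\qquad 3x^2q=y+xy',
\]
with $y(\xi)=\xi(1+\xi)$ and $y'(\xi)=2\xi-1$.

Since $(xy)'\ge0$, the function $y$ is positive. The function $p=xy'/y$ satisfies $xp'=-Q(p)$ and runs from $p_0$ to $-1$. It cannot meet a zero of $Q$, so $\Delta>0$ and
\begin{equation}\label{phase}
\log\frac\eta\xi=\int_{-1}^{p_0}\frac{dp}{Q(p)} .
\end{equation}
Logarithmic differentiation shows that $y^2Q(p)/x$ is constant. Comparing its values at $\xi$ and $\eta$ gives $2y^2(\eta)/\eta=\xi\Delta$. The constraint reads
\[
0=3\int_{-1}^\eta xq\,dx=\frac32(\xi^2-1)+\Big[y+\frac{C-1}{2}(y-xy')\Big]_\xi^\eta=C\Big\{y(\eta)-\frac M2\Big\}.
\]
Hence $\eta=M^2/(2\xi\Delta)$, and \eqref{phase} becomes $\Psi(\xi,C)=0$.

Beyond $\eta$ we have $y=M\{1-x/(2\eta)\}$, and $Z$ vanishes at $x=2T-1=(1+G)/(1-G)$. Thus
\[
\frac{1-G}{1+G}=\frac{\xi\Delta-(1-\xi^2)M}{M^2},
\]
which is \eqref{G}. The set of $\xi\in(0,1)$ with $\Delta>0$ is an interval, because $\xi/(1+\xi)^2$ is increasing. On this interval,
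\[
\frac{\partial\Psi}{\partial\xi}=\frac{12\,(1-3\xi+3\xi^2+\xi^3+6\xi/C)}{C\xi\Delta M}>0 .
\]
So the root is unique.

Now let $G\uparrow1$. By \eqref{twosided}, $C\uparrow K_2^*\in[3,6]$, and $\Delta$ is bounded away from zero for $C\le6$. By \eqref{G}, any limit point $\xi^*$ of $\xi$ satisfies $\xi^*>1/2$ and $\kappa(\xi^*)=K_2^*$. The function $\kappa$ increases from $0$ to $9$ on $[1/2,1]$. So $\xi^*<1$, and $\Psi(\xi^*,\kappa(\xi^*))=0$ by continuity.

Along the curve $C=\kappa(\xi)$, substitution gives
\[
\frac{M^2}{2\xi^2\Delta}=\frac{(2-\xi)(3\xi-1)}{2(1-\xi)(4\xi^2-1)},\qquad
\frac{dp_0/d\xi}{Q(p_0)}=\frac1{1-\xi}-\frac1{2-\xi}-\frac1{3\xi-1}.
\]
Since $1/Q$ increases with $C$, it follows that where $3\le\kappa(\xi)\le6$,
\[
\frac{d}{d\xi}\Psi(\xi,\kappa(\xi))\ge\frac{8\xi}{4\xi^2-1}-\frac4{3\xi-1}=\frac{4(2\xi^2-2\xi+1)}{(4\xi^2-1)(3\xi-1)}>0 .
\]
Hence $\xi^*$ is unique.
\end{proof}

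Numerically, $\Psi(\xi,\kappa(\xi))$ changes sign between $0.6840$ and $0.6841$, with $\xi^*\approx0.68405$ and
\[
K_2^*\approx3.227 .
\]
Table \ref{tab} gives further values from Theorem \ref{gini}, together with the coverage bounds of Corollary \ref{cover}.

\begin{table}[h]
\centering
\caption{Gini index: supremum of the scale factor and worst limiting coverage of the uncalibrated 95\% interval}
\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
$G$ & $\xi$ & $K_2(G)$ & Coverage (\%)\\ \hline
$\le1/3$ & -- & 1 & 95.0\\
0.494 & 0.864 & 1.5 & 89.0\\
0.646 & 0.786 & 2 & 83.4\\
0.792 & 0.734 & 2.5 & 78.5\\
0.936 & 0.698 & 3 & 74.2\\
$\to1$ & 0.684 & 3.227 & 72.5\\ \hline
\end{tabular}
\end{table}

These are worst cases, and a particular population can be far from them. The unit exponential distribution has $G=1/2$, $\sigma_1^2=8/27$ and $\sigma_2^2=1/12$, so that $k=9/32$. Other populations with the same Gini index have $k>3/2$.

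\section{Conclusion}
We have found the exact range of the scale factor in the EL limit for relative S-Gini indices of every order $\nu>1$. Ignoring the estimation of ranks can overstate the variance by any factor, whatever the value of the index. It can understate the variance only when the index exceeds $r_\nu$, and then by a factor less than $K_\nu(r)$. The critical values in Corollary \ref{cover} are the smallest non-random ones that are asymptotically valid for every population. Since $k$ has no positive lower bound, estimating it or using the jackknife remains preferable when short intervals are wanted. All coverage statements here are limits for a fixed population, and we do not claim uniformity in $F$.

\end{document}
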